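# Limits of primal recursive methods for hidden information problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messner, Pavoni and Sleet (2012) show that value iteration on utility promises is hypo-convergent. We show that this cannot be strengthened to uniform convergence, or to any pointwise rate, even in the standard insurance model with privately observed Markov taste shocks. For any sufficiently large number of shock values, we construct rational transition matrices, arbitrarily close to i.i.d., for which every compact convex subset of the plane is an affine section of the set of feasible promises. Membership in that set is undecidable, and the value function is discontinuous on its effective domain. With rational parameters and, for example, square root utility, its value at a fixed rational promise is an uncomputable number. These failures occur on the boundary of the state space. When utility is bounded, dual value iteration converges geometrically in the same economies.

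*JEL classification:* C61, C63, D82

*Keywords:* Dynamic contracts, Duality, Value iteration, Computability

## 1. Introduction

Models of persistent private information are used to study social insurance, taxation and firm finance. They are usually solved by making a vector of utility promises the state variable. The set of promises that can be kept is not a primitive and has to be found along with the value function. Messner, Pavoni and Sleet (2012a), henceforth MPS, find both at once by assigning the value $-\infty$ to infeasible promises. They prove that the resulting primal value iteration hypo-converges and that the conjugate iteration on Pareto weights epi-converges. They recommend the latter on practical grounds, since promise-domain value functions may behave badly at the edge of their domains.

Their theorems cover a general class of constraints and give no rates. One might expect much more in their Example 3, which has a single agent, a single good, finitely many taste shocks and a strictly concave objective. With i.i.d. shocks, the state space of this example is described by finitely many linear inequalities.

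We show that, once there are enough shock values, a suitably chosen and arbitrarily small departure from independence has three consequences.

1. One fixed economy has every compact convex subset of the plane, up to an affine change of coordinates, as a section of its state space. No algorithm decides which rational promises are feasible in it (Theorem 1).
2. Its value function is bounded but discontinuous on a compact set of feasible promises. Primal value iteration does not converge uniformly on this set, and no rate holds at all of its points (Theorem 2).
3. There is a rational promise that can be kept, but not by any computable plan. If the primitives are algebraic, the optimal value at this promise is uncomputable (Theorem 3). This limits every numerical method, not only value iteration.

When utility is bounded, the dual iteration converges geometrically in these same economies (Proposition 3). With algebraic primitives, the Pareto value function is then computable and its conjugate is not. Thus the advantage that MPS claim for the dual approach can be as large as the difference between a solvable and an unsolvable problem.

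The results concern worst cases. The transition matrices are specially constructed, the number of shocks is large and not optimized, and the offending promises lie on the boundary of the state space.

The main step is an embedding theorem (Proposition 1). It shows that truth-telling constraints alone can force promises to follow any given system of rational linear inequalities, in bounded variables, on an infinite tree.

Section 2 describes the example and Section 3 states the embedding. Sections 4, 5 and 6 treat the state space, the primal iteration and the dual iteration. Section 7 shows that the dual value can also be uncomputable under the more general constraints allowed by MPS. Proofs are in the appendices.

*Literature* The example is the taste shock model of Atkeson and Lucas (1992), with the vector state of Fernandes and Phelan (2000). State spaces for such models are commonly approximated by the set iteration of Abreu et al. (1990). Explicit descriptions are available under special structure; see Guo and Hörner (2020) for two types and Bloedel et al. (2025) for hidden endowments. Messner et al. (2012b) and Pavoni et al. (2018) give conditions under which dual Bellman operators are contractions. Loch-Temzelides (2026) shows, in continuous time, that finite horizon contracts approximate optimal welfare. Proposition 3 is a simple result in this spirit, included for contrast.

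Zhang and Conitzer (2021) prove NP-hardness of approximation for finite horizon mechanism design with unstructured payoffs and controlled transitions. Madani et al. (2003) prove undecidability results for partially observed Markov decision problems, in which discounted values can nevertheless be approximated to any accuracy. We know of no earlier universality or uncomputability result for the taste shock model.

Several of our tools are borrowed. Grząślewicz (1980) constructed a convex set with universal sections geometrically; here such a set is generated by a finite Markov chain. Screening by small differences in beliefs goes back to Crémer and McLean (1988). We encode tapes in Cantor sets as in Moore (1990), represent disjunctions linearly as in Balas (1979), and use separating sets as in Jockusch and Soare (1972).

## 2. An example

An agent privately observes shocks in $\mathbb S=\{1,\dots,S\}$. They follow a strictly positive transition matrix $Q$, with rows $Q_s$, from a given $s_0$. A plan $y^\infty=\{y_t(s^t)\}$ assigns a utility from consumption in $Y=[0,\bar y)$, $0<\bar y\le\infty$, to each history of reports. The payoffs of the agent and the principal are
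$$U(s,y^\infty)=\sum_{t\ge1}\delta^{t-1}E[s_ty_t\mid s_1=s],\qquad F(y^\infty)=\sum_{t\ge1}\beta^{t-1}E[f(s_t,y_t)\mid s_0],$$
where $f(s,y)=sy-\psi h(y)$, $\psi>0$ and $0<\delta\le\beta<1$. Only plans with finite $U$ are considered. All results hold for every $s_0$, which we drop from the notation. We maintain Assumption 3 of MPS, with the lowest utility normalized to zero.

**Assumption 1.** $h:Y\to\mathbb R_+$ is continuous, increasing, strictly convex and differentiable on $(0,\bar y)$. Also $h(0)=h'(0+)=0$, and $h(y),h'(y)\to\infty$ as $y\uparrow\bar y$.

A plan *delivers* the promise $x=U(\cdot,y^\infty)\in\mathbb R^S_+$. Let $x(s^t)$ be the promise delivered by its continuation after $s^t$. The date $t$ incentive constraints are, for all $s^{t-1}$, $s$ and $r$,
$$s\,y_t(s^{t-1},s)+\delta Q_s\cdot x(s^{t-1},s)\ \ge\ s\,y_t(s^{t-1},r)+\delta Q_s\cdot x(s^{t-1},r).\tag{1}$$
Let $\Omega^n$ be the set of plans that satisfy (1) at all dates $t\le n$. Plans in $\Omega^\infty$ are *incentive-feasible*. The *state space* $X$ is the set of promises they deliver. With $\sup\emptyset=-\infty$, define
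$$W_n(x)=\sup\{F(y^\infty):y^\infty\in\Omega^n\text{ delivers }x\},\qquad V_n(\mu)=\sup_x\,\{W_n(x)+\mu\cdot x\}.$$
Write $W^*$ and $V^*$ for the case $n=\infty$, and let $\operatorname{Dom}W^*=\{x:W^*(x)>-\infty\}\subset X$.

The function $W_0$ is the starting point that MPS propose, and the usual principle of optimality gives $W_n=\mathscr B^n(W_0)$ for their Bellman operator $\mathscr B$. By their Theorem 2, $W_n$ decreases and hypo-converges to $W^*$. By their Theorem 3 and Section 7, the $V_n$ are, up to a rescaling of the weights, the iterates of their dual operator $\mathscr D$. Our proofs use only the definitions above.

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *lower semicomputable* if it is the supremum of a computable sequence of rationals, which is a weaker property. A plan is computable if one algorithm approximates all of its coordinates. For statements about computable values we use the following condition.

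**Assumption 2.** $\beta$ and $\psi$ are rational, and the graph of $h$ is defined by finitely many polynomial equations and inequalities with rational coefficients.

Both assumptions hold for $h(y)=y^2$ on $[0,\infty)$, which is square root utility, and for $h(y)=y^2/(1-y)$ on $[0,1)$.

## 3. A framework for linear recursions

**Definition 1.** Let $P\subset([0,1]^m)^{b+1}$ be a nonempty rational polytope. A *$P$-tree* assigns a label $d_w\in[0,1]^m$ to each finite word $w$ over $\{1,\dots,b\}$, in such a way that $(d_w,d_{w1},\dots,d_{wb})\in P$ for all $w$. Its *root* is the label of the empty word.

Every such recursion occurs inside the example.

**Proposition 1.** *For each $P$ there is an $S_0$ with the following property. Let $S\ge S_0$, let $\delta\in(0,1)$ be rational, and let $\pi$ be a strictly positive rational distribution on $\mathbb S$ with mean $\bar s$. Then arbitrarily near the matrix with all rows equal to $\pi$ there is a positive rational transition matrix $Q$, all of whose rows have mean $\bar s$, for which the following holds.*

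*For each $\bar y$ there are $y^+<\bar y$, reports $c_1,\dots,c_b$, an injective rational affine map $\xi:\mathbb R^m\to\mathbb R^S$ and a rational linear map $R:\mathbb R^S\to\mathbb R^m$ such that:*

(a) *if $d$ is the root of a $P$-tree, then an incentive-feasible plan with values in $[0,y^+]$ delivers $\xi(d)$;*

(b) *if an incentive-feasible plan delivers $\xi(d)$, then the labels $d_{j_1\dots j_t}=R\,x(c_1,c_{j_1},\dots,c_{j_t})$ form a $P$-tree with root $d$.*

**Proof.** See Appendix A. □

*How the embedding works* Types with slightly different beliefs value a continuation promise differently. If one of them is held to a known payoff, her incentive constraint becomes a linear inequality on the continuation promises of other types. We call her a guard, and we choose the inequality by choosing her beliefs.

The obstacle is that the guards must again be held to known payoffs next period. Doing this one at a time would require more guards than there are. We resolve it by forcing the contract to offer one option whose value does not depend on beliefs. No guard can then fall below her target, so a single equation for the sum of their payoffs holds all of them to it.

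We apply Proposition 1 to one particular polytope. Fix $k\ge1$ and let $\Sigma=\{0,1\}^k\times\{0,1\}$. A sequence $\zeta=\{(\zeta'_i,\chi_i)\}_{i\ge1}\in\Sigma^{\mathbb N}$ has *location* $z(\zeta)=\sum_i2^{-i}\zeta_i'\in[0,1]^k$ and *hidden bits* $\chi_i$. Take a standard numbering of the programs that read an oracle $\alpha\in\{0,1\}^{\mathbb N}$ and list finite words over $\Sigma$. Let $Z(e,\alpha)$ be the compact set of sequences none of whose prefixes is ever listed by program $e$ with oracle $\alpha$.

**Proposition 2.** *There are a rational polytope $P_k$ and vectors $d(e,\alpha,z)$, $z\in\mathbb R^k$, with the following properties.*

(a) *$d(e,\alpha,z)$ is continuous in $\alpha$, and affine and injective in $z$. The vector $d(e,0,0)$ is rational and can be calculated exactly from $e$.*

(b) *$d(e,\alpha,z)$ is the root of a $P_k$-tree if and only if $z$ is in the convex hull of the locations of the sequences in $Z(e,\alpha)$.*

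(c) *Each such tree determines a probability measure $\nu$ on $Z(e,\alpha)$. The number $\nu(\chi_i=1)$ is a sum of finitely many coordinates of the tree. An algorithm finds these coordinates from $i$, $e$ and finitely many bits of $\alpha$.*

**Proof.** See Appendix B. □

**Definition 2.** $(S,\delta,Q)$ is *$k$-universal* if it is obtained by applying Proposition 1 to $P_k$. It is *universal* if it is $k$-universal for some $k$.

## 4. The endogenous state space

**Theorem 1.** *For each $k$ there is an $S_0$ such that, for all $S\ge S_0$ and rational $\delta\in(0,1)$, every i.i.d. transition matrix on $\mathbb S$ is a limit of matrices $Q$ for which $(S,\delta,Q)$ is $k$-universal. For each of these, and for all $\beta\in[\delta,1)$, $\psi>0$ and $h$ satisfying Assumption 1:*

(i) *for every compact convex $K\subset[0,1]^k$ there is an injective affine map $J:\mathbb R^k\to\mathbb R^S$ with*
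$$J^{-1}(X)=J^{-1}(\operatorname{Dom}W^*)=K;$$

(ii) *no algorithm decides whether a given rational vector belongs to $X$, and none decides whether it belongs to $\operatorname{Dom}W^*$.*

**Proof.** See Appendix C. □

The economy is fixed before $K$ is chosen. Moreover, the expected value of tomorrow's shock does not depend on today's, so the shocks are serially uncorrelated.

## 5. Primal value iteration

**Theorem 2.** *Let $(S,\delta,Q)$ be universal and let Assumption 1 hold. There is a compact set $\mathcal X\subset\operatorname{Dom}W^*$, on which $W^*$ is bounded, such that:*

(i) *the restriction of $W^*$ to $\mathcal X$ is discontinuous, and $\inf_n\sup_{\mathcal X}(W_n-W^*)>0$;*

(ii) *for every positive sequence $\varepsilon_n\to0$ there is an $x\in\mathcal X$ with $W_n(x)-W^*(x)>\varepsilon_n$ for infinitely many $n$.*

**Proof.** See Appendix C. □

Uniform convergence fails trivially near a point where $W^*=-\infty$ and all $W_n$ are finite somewhere close by. Theorem 2 is of a different kind, since every promise in $\mathcal X$ is delivered by an incentive-feasible plan with bounded consumption. Its proof applies to any sequence of upper bounds on $W^*$ that are lower semicontinuous on $\mathcal X$.

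The promise in (ii) depends on $\{\varepsilon_n\}$. The next result gives a single rational promise that defeats all computable rates.

**Theorem 3.** *Let $(S,\delta,Q)$ be universal and let Assumption 1 hold. There is a rational $x^\dagger\in\operatorname{Dom}W^*$ such that:*

(i) *no computable incentive-feasible plan delivers $x^\dagger$.*

*If Assumption 2 also holds, then:*

(ii) *$W^*(x^\dagger)$ is not lower semicomputable, and hence not computable;*

(iii) *for every computable sequence of rationals $\varepsilon_n\to0$, $W_n(x^\dagger)-W^*(x^\dagger)>\varepsilon_n$ for infinitely many $n$.*

**Proof.** See Appendix C. □

Value iteration supplies upper bounds that converge to $W^*(x^\dagger)$. By (ii), no method supplies lower bounds that do the same.

## 6. Dual value iteration

**Proposition 3.** *Let Assumption 1 hold with $\bar y<\infty$, and let all rows of $Q$ have the same mean. There are $C<\infty$ and $\kappa<1$ such that, for all $n$ and $\mu$,*
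$$0\le V_n(\mu)-V^*(\mu)\le C(1+\|\mu\|)\kappa^n.$$
*If, in addition, $\delta$ and $Q$ are rational and Assumption 2 holds, then $V^*(\mu)$ is computable, uniformly in rational $\mu$.*

**Proof.** See Appendix D. □

Take a universal shock process, $h(y)=y^2/(1-y)$ and rational $\beta$ and $\psi$. The primal and dual iterates are conjugate at every step. Yet the dual iterates converge geometrically, and the primal ones have no computable rate.

**Remark 1.** Suppose that $-W^*$ has a subgradient $\mu$ at $x$. Then $W^*(x)=V^*(\mu)-\mu\cdot x$, so $W_n(x)-W^*(x)\le V_n(\mu)-V^*(\mu)$. Under the conditions of Proposition 3, slow primal convergence is therefore confined to promises with no subgradient. These are the promises that the policy results of MPS, their Propositions 5 and 6, exclude by assumption.

## 7. Extensions and variations

The general framework of MPS allows any finite family of constraints of the form
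$$\sum_{s}\Big[u^i(s,y_1(s))+\delta\sum_{s'}q^i_{s,s'}\,U(s',y_2^\infty(s))\Big]\ge0,\tag{2}$$
imposed after every history. Here $y_2^\infty(s)$ is the continuation plan after shock $s$. At this level of generality, the conclusion of Proposition 3 fails as well.

**Proposition 4.** *There is a problem with constraints (2) whose optimal value $V^*(0)$ is uncomputable. It has rational data, i.i.d. shocks, a compact interval of actions, linear agent payoffs, homogeneous linear constraints and a strictly concave quadratic $f$.*

**Proof.** See Appendix D. □

Hence the dual convergence theorem of MPS, in the form they extend to ex post promises, cannot in general be supplemented by computable error bounds.

## 8. Conclusion

The weak form of primal convergence obtained by MPS is not a price paid for generality. Uniformity and rates already fail in the taste shock model with nearly independent shocks. With bounded utility, the dual formulation of these economies avoids the difficulty. We have not determined the smallest number of shocks for which discontinuity or uncomputability occurs, nor whether either occurs for an open set of transition matrices.

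## Appendix A. Proof of Proposition 1

Regard vectors in $\mathbb R^S$ as functions of $s$, with the sup norm. Let $\mathcal A$ be the space of affine functions. Let $\hat x$ be $x$ minus the affine function that agrees with $x$ at $1$ and $S$. Define
$$N(x)=\hat x_3-2S\hat x_2 .$$

We take $Q_s=\pi+\phi_s/\delta$, where each $\phi_s$ is a rational linear functional that vanishes on $\mathcal A$. Every row then has sum $1$ and mean $\bar s$. The functionals will satisfy
$$\phi_1=\phi_2=\phi_S=0,\qquad\phi_3=\epsilon N,\qquad|\phi_s(x)|\le\epsilon\|\hat x\|/S\quad(s\ne3).\tag{3}$$
For small $\epsilon>0$, (3) puts $Q$ as near the i.i.d. matrix as desired. It also ensures that, with $\underline\pi=\min_s\pi_s$,
$$Q(s,s')\ge\underline\pi/2,\qquad\epsilon<\delta\underline\pi/4.\tag{4}$$

Consider a plan delivering $x$. Suppose that report $r$ receives $y_r$ and the continuation promise $x^{(r)}$. Call $\ell_r(s)=sy_r+\delta\pi\cdot x^{(r)}$ the *line* of $r$. Promise keeping and the date 1 constraints say that
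$$x_s\ge\ell_r(s)+\phi_s(x^{(r)})\quad\text{for all }s,r,\text{ with equality if }s=r.\tag{5}$$

**Lemma 1.** *Under (3) and (4), $\|\hat x\|\le N(x)$ for all $x\in X$.*

**Proof.** Let $\Delta(x)=\max\{0,\|\hat x\|-N(x)\}$. Fix an incentive-feasible plan delivering $x$, and let $\Delta'=\max_r\Delta(x^{(r)})$.

The function $g_r=x-\hat x-\ell_r$ is affine. By (5) it is nonnegative at $1$ and $S$. Hence $0\le g_r(t)\le Sg_r(s)$ for all $t\in\mathbb S$ and $1<s<S$. Condition (5) reads
$$\hat x_s\ge\phi_s(x^{(r)})-g_r(s),\quad\text{with equality if }s=r.$$
In particular $\hat x_2=-g_2(2)\le0$, so $\hat x_3\le N(x)$.

For $3<s<S$, the constraint that type 3 not report $s$ gives
$$\hat x_3\ge\epsilon N(x^{(s)})-g_s(3)\ge S\phi_s(x^{(s)})-\epsilon\Delta'-Sg_s(s)=S\hat x_s-\epsilon\Delta'.$$
So every positive coordinate of $\hat x$ is at most $N(x)+\epsilon\Delta'$.

For any $s$, add the constraints that types $s$ and 3 not report 2:
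$$\hat x_s+\hat x_3\ge\phi_s(x^{(2)})+\epsilon N(x^{(2)})-2Sg_2(2)\ge-2\epsilon\Delta'+2S\hat x_2.$$
Thus $-\hat x_s\le N(x)+2\epsilon\Delta'$. Together the two bounds give $\Delta(x)\le2\epsilon\Delta'$.

Plans are nonnegative, so $x_r\ge\delta Q_r\cdot x^{(r)}\ge\delta\underline\pi\|x^{(r)}\|/2$. Each $x^{(r)}$ is in $X$, and $\Delta(\cdot)\le C\|\cdot\|$ for a constant $C$. Iterating gives $\Delta(x)\le C\,(4\epsilon/(\delta\underline\pi))^t\|x\|$ for all $t$. By (4), $\Delta(x)=0$. □

**Proof of Proposition 1.** *Step 1: the types.* Partition $\{m+4,\dots,S-1\}$ into $b$ intervals $I_1,\dots,I_b$, called blocks, whose lengths are specified in Step 2. The *cell* of type $r$ is its block if it has one, and $\{r\}$ otherwise. If the cell of $r$ is $\{p,\dots,q\}$, put
$$T_r(s)=(p+q)s-pq,\qquad\Phi(r)=T_r(r).$$
Since $s^2-T_r(s)=(s-p)(s-q)$, we have $\Phi(s)\ge s^2$ for all $s$, and
$$\Phi=T_r\text{ on the cell of }r,\qquad\Phi\ge T_r+1\text{ off it}.\tag{6}$$
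Also $N(\Phi)=2S(S-2)-2(S-3)>0$. Define
$$R_0=N/N(\Phi),\qquad R_i(x)=\hat x_{3+i}-\hat\Phi_{3+i}R_0(x)\quad(1\le i\le m).$$

Let $\eta\in(0,1]$, and let $\mathbf d=(d^0,d^1,\dots,d^b)\in(\mathbb R^m)^{b+1}$. The table defines the $\phi_s$ and a vector $\rho(\mathbf d)$. In it $1\le i\le m$, and the last seven rows apply to each block $I_j=\{p,\dots,q\}$.

| Type $s$ | $\phi_s$ | $\rho_s(\mathbf d)$ |
|---|---|---|
| $1,\ 2,\ S$ | $0$ | $0$ |
| $3$ | $\epsilon N$ | $0$ |
| $3+i$ | $0$ | $d^0_i$ |
| $p,\ p+2,\ q$ | $0$ | $0$ |
| $p+1$ | $-\eta R_0$ | $0$ |
| $c_j:=p+3$ | $\eta R_0$ | $\eta$ |
| $p+4$ | $2\eta R_0$ | $2\eta$ |
| $p+4+i$ | $\eta R_i$ | $\eta d^j_i$ |
| $p+4+m+i$ | $\eta(R_0-R_i)$ | $\eta(1-d_i^j)$ |
| guards: $p+2m+5,\dots,q-1$ | see Step 2 | $0$ |

Call the types $p+3,\dots,p+2m+4$ of each block *active*. Let $E(\mathbf d)=\Phi+\rho(\mathbf d)$, which is affine in $\mathbf d$. Let $\mathcal G$ be the space of vectors that are supported on the guards and have coordinate sum zero. If
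$$x=a+\sigma E(\mathbf d)+v,\qquad a\in\mathcal A,\quad v\in\mathcal G,\tag{7}$$
then $R_0(x)=\sigma$ and $R_i(x)=\sigma d^0_i$.

*Step 2: the guards.* Let $\mathcal K$ be the cone of vectors (7) with $\sigma\ge0$ and $\mathbf d\in P$. Modulo $\mathcal A+\mathcal G$, it is generated by the images of the $n_P$ vertices of $P$. The quotient space has dimension at most $n_0=m+5+b(2m+6)$.

A facet of this cone is determined by the generators it contains. So $\mathcal K$ is defined by at most $H=2^{n_P}+2n_0$ rational inequalities $\varphi(x)\le0$, where each $\varphi$ vanishes on $\mathcal A$. The bound $H$ depends only on $P$, and not on $\eta$ or on the number of guards. Take $S_0$ large enough that every block can have at least $H$ guards, and choose the blocks accordingly.

Choose the remaining constants in the following order. First take a rational $\epsilon$ so small that (3) implies (4), the required closeness to i.i.d., and
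$$|\phi_s(E(\mathbf d))|\le1\quad\text{for all }s,\ \mathbf d\in P,\ \eta\in(0,1].\tag{8}$$
Next take a rational $\eta$ so small that the functionals in the table satisfy (3). This fixes $\mathcal K$. Finally, in every block, assign to the guards positive rational multiples of all the defining functionals $\varphi$, small enough to satisfy (3). Surplus guards get $\phi_s=0$. Then, for each $j$,
$$x\in\mathcal K\iff\phi_s(x)\le0\text{ for all guards }s\in I_j.\tag{9}$$
This completes the definition of $Q$.

Given $\bar y$, fix rationals $0<y^\circ<y^+<\bar y$ and put $\tau=\delta\bar s/(1-\delta)$. For a small rational $\sigma>0$, chosen in Step 4, define
$$\xi(d)_s=y^\circ(s+\tau)+\sigma E(d,\dots,d)_s,\qquad R=(R_1,\dots,R_m)/\sigma.$$
Since $R\,\xi(d)=d$, the map $\xi$ is injective.

*Step 3: proof of (b).* By induction, it suffices to prove the following claim. Suppose that an incentive-feasible plan delivers an $x$ of the form (7), with any $\mathbf d$. Then, for each $j$, $x^{(c_j)}$ has the form (7) with the same $\sigma$ and with a tuple in $P$ whose first component is $d^j$.

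Let $I_j=\{p,\dots,q\}$ and $\Lambda=a+\sigma T_p$. On $I_j$ we have $x=\Lambda+\sigma\rho+v$. By (5), every line is at most $\Lambda$ at $p$, $p+2$ and $q$.

First consider the report $p+1$, with line $\ell$ and continuation $x'$. Equality in (5) gives
$$\Lambda(p+1)=\ell(p+1)-\eta R_0(x').$$
By Lemma 1, $R_0(x')\ge0$. Since $\ell\le\Lambda$ at $p$ and $p+2$, it follows that $\ell=\Lambda$ and $R_0(x')=0$. Lemma 1 now gives $x'\in\mathcal A$. So $\phi_s(x')=0$ for all $s$, and (5) yields $x\ge\Lambda$. Hence $v\ge0$ on the guards of $I_j$. This holds for every block and $v$ has sum zero, so $v=0$.

Next consider the report $c_j=p+3$, again with line $\ell$ and continuation $x'$. For $s\in\{p+2,p+3,p+4\}$, the slack in (5) is
$$\Lambda(s)-\ell(s)+(s-p-2)\,\eta\,(\sigma-R_0(x')).$$
It is affine in $s$, nonnegative, and zero at $p+3$. So it is zero at $p+2$. The affine function $\Lambda-\ell$ is therefore nonnegative at $p$ and $q$ and zero at a point between them. Hence $\ell=\Lambda$, and then $R_0(x')=\sigma$.

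Condition (5) now says that $\phi_s(x')\le\sigma\rho_s(\mathbf d)$ for all $s\in I_j$. Applied to the guards, this gives $x'\in\mathcal K$, by (9). Applied to the types $p+4+i$ and $p+4+m+i$, it gives $R_i(x')=\sigma d_i^j$. This proves the claim.

*Step 4: proof of (a).* The constant plan $y$ is incentive-feasible. It delivers the affine promise $x'_s=y(s+\tau)$, and $\delta\pi\cdot x'=\tau y$.

Take a $P$-tree with root $d$, and attach $b$ copies of it below a new initial node labelled $d$. For each node $w$ of the enlarged tree, let $\mathbf d_w$ consist of the labels of $w$ and its children. It lies in the unit cube, and it lies in $P$ unless $w$ is the initial node. We construct plans that deliver
$$x^w_s=A_ws+\tau y^\circ+\sigma E(\mathbf d_w)_s,$$
where $A_w=y^\circ$ at the initial node. At node $w$, write $\rho=\rho(\mathbf d_w)$ and give report $r$ the line
$$\ell_r(s)=A_ws+\tau y^\circ+\sigma T_r(s)+\begin{cases}0&\text{if $r$ is active},\\ \sigma\rho_r&\text{otherwise}.\end{cases}$$
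The current utility $y_r$ is the slope of this line. An inactive report is followed by the constant plan $\ell_r(0)/\tau$. An active report in $I_j$ is followed by the plan for node $wj$, with $A_{wj}$ defined by $\delta\pi\cdot x^{wj}=\ell_r(0)$. Explicitly,
$$A_{wj}=y^\circ+\frac{\sigma}{\delta\bar s}\big(T_r(0)-\delta\pi\cdot E(\mathbf d_{wj})\big).$$
This does not involve $A_w$. So all utilities equal $y^\circ+O(\sigma)$, uniformly over nodes and trees. Fix $\sigma$ so that they lie in $[0,y^+]$.

It remains to check (5). If $r$ is inactive, then $\phi_s(x^{(r)})=0$ and the slack is
$$\sigma\big(\Phi(s)-T_r(s)+\rho_s-\rho_r\big).$$
This vanishes at $s=r$. It is nonnegative by (6), because $\rho\ge0$, $\rho_r\le1$, and $\rho_r=0$ if $r$ is in a block.

If $r$ is active in $I_j$, the slack is
$$\sigma\big(\Phi(s)-T_r(s)+\rho_s-\phi_s(E(\mathbf d_{wj}))\big).$$
For $s\notin I_j$, it is nonnegative by (6) and (8). For active $s\in I_j$, it is zero by the table. For the other $s\in I_j$, it is nonnegative by the table and (9).

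Thus (5) holds at every node. The $x^w$ are bounded and $\delta<1$, so they are the promises actually delivered. □

## Appendix B. Proof of Proposition 2

*Step 1: a machine.* A two-stack machine has finitely many states and instructions. A configuration $(j,\omega,\omega')$ consists of a state and two infinite binary sequences, the stacks. An instruction has a source state and a target state. It removes a specified finite word from the front of each stack and puts another in its place. It may also write a letter of $\Sigma$. It is *applicable* if the state is its source and the stacks begin with the words to be removed.

Such machines simulate Turing machines (Hopcroft and Ullman, 1979). The work tape occupies finite front portions of the stacks, delimited by markers. Unread input lies beyond the marker of the first stack.

Fix a machine that behaves as follows when started from $(j_0,\,1^e0\alpha,\,0^\infty)$. It reads $e$ and then works in rounds. In round $t$ it chooses a letter $\zeta_t$, writes it and stores a copy. It then runs program $e$ with oracle $\alpha$ for $t$ steps. If a word listed so far is a prefix of $\zeta_1\dots\zeta_t$, it enters a state with no instructions. Apart from the choice of letters, it is deterministic. Each round is finite, so its infinite runs correspond one to one to the elements of $Z(e,\alpha)$.

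Encode a stack by $\langle\omega\rangle=\sum_i2\omega_i3^{-i}$. The first stack begins with the word removed by instruction $\iota$ exactly when its code lies in a certain rational closed interval $I_\iota$. The instruction transforms the code by a rational affine map $A_\iota:I_\iota\to[0,1]$ with slope $\kappa_\iota>0$. Define $I'_\iota$, $A'_\iota$ and $\kappa'_\iota$ in the same way for the second stack. Let $G_\iota(z)=(\zeta'+z)/2$ if $\iota$ writes the letter $(\zeta',\chi)$, and $G_\iota(z)=z$ if it writes nothing.

*Step 2: the polytope.* A label $(\theta,z,g,g',\varphi)$ consists of a vector $\theta$ indexed by states, a vector $z\in\mathbb R^k$, and three polynomials in $t$ of degree at most two. Each polynomial is recorded by its values at $0$, $1/2$ and $1$. A node has one child for each instruction, and four *test* children.

A tuple of labels belongs to $P_k$ if all its coordinates are in $[0,1]$ and two conditions hold.

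First, the $\varphi$-components of the test children are
$$g(t),\qquad g'(t),\qquad\varphi(t/2),\qquad\varphi((1+t)/2),$$
where $g$, $g'$ and $\varphi$ belong to the parent.

Second, there are $\lambda_\iota\ge0$, $a_\iota\in I_\iota$, $a_\iota'\in I'_\iota$, $z_\iota\in[0,1]^k$ and $c_\iota,c'_\iota\in\mathbb R$ such that the parent has
$$\theta=\sum_\iota\lambda_\iota\mathbf 1_{\mathrm{source}(\iota)},\qquad z=\sum_\iota\lambda_\iota G_\iota(z_\iota),\qquad g(t)=\sum_\iota\big[\lambda_\iota(t-a_\iota)^2+c_\iota\big],\tag{10}$$
and child $\iota$ has
$$\theta=\lambda_\iota\mathbf 1_{\mathrm{target}(\iota)},\qquad z=\lambda_\iota z_\iota,\qquad g(t)=\lambda_\iota(t-A_\iota(a_\iota))^2+\kappa_\iota^2c_\iota.\tag{11}$$
The same equations, with primes, are required of $g'$.

These conditions are rational and linear in the labels and in the variables $\lambda_\iota$, $\lambda_\iota z_\iota$, $\lambda_\iota a_\iota$, $\lambda_\iota a_\iota^2+c_\iota$ and their primed counterparts. So $P_k$ is a bounded projection of a rational polyhedron, and hence a rational polytope. Put
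$$d(e,\alpha,z)=\big(\mathbf 1_{j_0},\ z,\ (t-\langle1^e0\alpha\rangle)^2,\ t^2,\ 0\big).$$
Part (a) is immediate.

*Step 3: from runs to trees.* Call a node *pure*, with mass $\lambda>0$ and configuration $(j,\omega,\omega')$, if
$$\theta=\lambda\mathbf 1_j,\qquad g=\lambda(t-\langle\omega\rangle)^2,\qquad g'=\lambda(t-\langle\omega'\rangle)^2.$$
Given $\zeta\in Z(e,\alpha)$, make the nodes along its run pure with mass one and the current configuration. At each of them, let $z$ be the location of the part of $\zeta$ not yet written. Set $\theta,z,g,g'$ to zero at all other nodes. Define $\varphi$ by the test rule at test children, and set it to zero elsewhere.

All these polynomials map $[0,1]$ into $[0,1]$, so we have a $P_k$-tree with root $d(e,\alpha,z(\zeta))$. Convex combinations of trees are trees. This proves the "if" part of (b).

*Step 4: from trees to runs.* Take any $P_k$-tree. The value of a node's $\varphi$ at a dyadic rational in $[0,1]$ is a coordinate of one of its descendants. So $\varphi\ge0$ on $[0,1]$ at every node. By the test rule, the same is true of $g$ and $g'$. Evaluating (11) at $A_\iota(a_\iota)$ gives $c_\iota\ge0$, and similarly $c'_\iota\ge0$.

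At a pure node, evaluate (10) at $t=\langle\omega\rangle$. A sum of nonnegative terms vanishes. So all $c_\iota=0$, and $a_\iota=\langle\omega\rangle$ whenever $\lambda_\iota>0$. The same holds for the second stack. Hence every $\iota$ with $\lambda_\iota>0$ is applicable, and its child is pure with mass $\lambda_\iota$ and the successor configuration. These masses sum to the mass of the parent.

If the root is $d(e,\alpha,z)$, the masses therefore define a probability measure on infinite runs, and so a measure $\nu$ on $Z(e,\alpha)$. Iterating the equations for $z$ shows that $z$ is the expectation of $G_{\iota_1}\circ\dots\circ G_{\iota_t}$ evaluated at a random point of $[0,1]^k$. Every infinite run writes infinitely many letters. Letting $t\to\infty$ gives $z=\int z(\zeta)\,d\nu$. The set of locations is compact, so this integral lies in its convex hull. This proves (b).

For (c), simulate every branch of the machine until it stops or writes its $i$-th letter. This is a finite computation. The number $\nu(\chi_i=1)$ is the total mass at the ends of the branches whose $i$-th letter has hidden bit 1. □

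## Appendix C. Proofs from Sections 4 and 5

**Proof of Theorem 1.** The first assertion follows from Proposition 1, since positive rational distributions are dense. Plans with values in $[0,y^+]$ have $F$ bounded below by a common constant. Propositions 1 and 2 therefore show that $\xi(d(e,\alpha,z))$ is in $X$ if and only if it is in $\operatorname{Dom}W^*$, and that this holds if and only if $z$ is in the convex hull of the locations of $Z(e,\alpha)$.

(i) The set of sequences with location in $K$ is closed, so its complement is a union of cylinders. Let $\alpha$ encode the words that define these cylinders, and let program $e$ list them. Take $J(z)=\xi(d(e,\alpha,z))$.

(ii) Given a Turing machine, let $e$ be a program that lists the empty word if the machine halts, and otherwise lists nothing. The rational vector $\xi(d(e,0,0))$ is feasible exactly when the machine does not halt. □

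**Lemma 2.** *Let $\mathcal L$ be the set of $Y$-valued plans with $F\ge-M$. Under pointwise convergence, $\mathcal L$ is compact, $F$ is upper semicontinuous on it, and the initial and continuation promises are finite and continuous on it. At each $x\in\operatorname{Dom}W^*$ there is a unique optimal plan.*

**Proof.** For $L\ge0$, let $C_L=\max_{s,y}\{Ly+f(s,y)\}$. It is finite and nonnegative by Assumption 1. On $\mathcal L$,
$$\sum_t\beta^{t-1}E[C_0-f(s_t,y_t)]\le M':=M+C_0/(1-\beta).$$
The summands are nonnegative, every history has positive probability, and $C_0-f(s,\cdot)$ has compact lower level sets in $Y$. Tychonoff's theorem and Fatou's lemma give compactness and upper semicontinuity.

Since $Ly\le C_L+(C_0-f)$ and $\delta\le\beta$, on $\mathcal L$ we have
$$\sum_{t>T}\delta^{t-1}E[y_t]\le\frac1L\Big(\frac{C_L\delta^T}{1-\delta}+M'\Big).\tag{12}$$
Taking first $L$ and then $T$ large makes the right side arbitrarily small. So the series defining each promise converges uniformly on $\mathcal L$, which gives finiteness and continuity. Existence of an optimum follows. Uniqueness follows from strict concavity of $f$. □

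**Proof of Theorem 2.** Index the bits of the oracle by triples $(i,c,l)$ with $i,l\ge1$ and $c\in\{0,1\}$. Let $e$ be the program that, for each triple at which $\alpha$ equals 1, lists all words of length $i$ with $\chi_i\ne c$. Let $\mathcal O$ be the compact set of oracles that have at most one 1 for each $i$.

For $\alpha\in\mathcal O$, the set $Z(e,\alpha)$ contains a sequence with location $0$. So $x^\alpha=\xi(d(e,\alpha,0))$ is delivered by an incentive-feasible plan with values in $[0,y^+]$. The set $\mathcal X=\{x^\alpha:\alpha\in\mathcal O\}$ is compact, and $W^*$ is bounded on it.

*Claim 1. Each $W_n$ is lower semicontinuous on $\mathcal X$.*

Consider the plans in $\Omega^n$ that have values in $[0,y^+]$ and are constant from date $n+1$ on, given $s^{n+1}$. The promises they deliver form a polytope.

This polytope contains $\mathcal X$. Indeed, in a $[0,y^+]$-valued plan, the utilities from $s^{n+1}$ on can be replaced by a constant in $[0,y^+]$ that has the same conditional value to the agent. This preserves every $x(s^n)$, and hence the initial promise and the first $n$ incentive constraints.

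The function $W_n$ is concave and finite on the polytope. Every such function is lower semicontinuous there (Gale et al., 1968).

*Claim 2. Suppose that $\alpha\in\mathcal O$ has no 1 with first index $i$. Then there are $c\in\{0,1\}$, $\gamma>0$ and a neighborhood $\mathcal U$ of $\alpha$ in $\mathcal O$ such that $W^*(x^{\alpha'})\le W^*(x^\alpha)-\gamma$ whenever $\alpha'\in\mathcal U$ has a 1 at some $(i,c,l)$.*

By Propositions 1(b) and 2(c), the optimal plan at $x^\alpha$ determines a measure $\nu$. Choose $c\ne\nu(\chi_i=1)$.

If the claim fails, there are oracles $\alpha^j\to\alpha$, each with a 1 at some $(i,c,l)$, such that $\liminf_jW^*(x^{\alpha^j})\ge W^*(x^\alpha)$. By Lemma 2, a subsequence of their optimal plans converges. The limit is incentive-feasible, delivers $x^\alpha$ and has payoff at least $W^*(x^\alpha)$. So it is the optimal plan at $x^\alpha$.

Along the sequence, the probability that $\chi_i=1$ equals $c$. By Proposition 2(c), for $\alpha$ and for all large $j$ this probability is one fixed linear function of finitely many continuation promises. Passing to the limit gives $\nu(\chi_i=1)=c$, a contradiction.

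(i) Apply Claim 2 with $\alpha=0$ and $i=1$. Let $\alpha^l$ have a single 1, at $(1,c,l)$. Then $\alpha^l\to0$, and $W^*(x^{\alpha^l})\le W^*(x^0)-\gamma$ for large $l$. So $W^*$ is discontinuous on $\mathcal X$. By Claim 1,
$$\liminf_lW_n(x^{\alpha^l})\ge W_n(x^0)\ge W^*(x^0).$$
Hence $\sup_{\mathcal X}(W_n-W^*)\ge\gamma$ for every $n$.

(ii) Start with $\alpha_0=0$, $\mathcal U_0=\mathcal O$ and $n_0=0$. Suppose that $\alpha_{i-1}$ has ones only at first indices below $i$, and that $\mathcal U_{i-1}$ is a closed and open set containing it.

Apply Claim 2 to $\alpha_{i-1}$ and $i$, obtaining $c$, $\gamma$ and $\mathcal U$. Choose $n_i>n_{i-1}$ with $\varepsilon_{n_i}<\gamma/2$. By Claim 1, we can shrink $\mathcal U$ to a closed and open neighborhood of $\alpha_{i-1}$, contained in $\mathcal U_{i-1}$, on which
$$W_{n_i}(x^\alpha)>W^*(x^{\alpha_{i-1}})-\gamma/2.$$
Obtain $\alpha_i$ from $\alpha_{i-1}$ by adding a 1 at $(i,c,l)$, with $l$ so large that $\alpha_i\in\mathcal U$. Let $\mathcal U_i$ consist of the members of $\mathcal U$ that have a 1 there. On $\mathcal U_i$,
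$$W_{n_i}(x^\alpha)-W^*(x^\alpha)>\gamma/2>\varepsilon_{n_i}.$$
The sets $\mathcal U_i$ are nested, compact and nonempty. Any $\alpha$ in their intersection gives the required promise. □

**Proof of Theorem 3.** Let $B_0$ and $B_1$ be disjoint computably enumerable sets of positive integers that no decidable set separates. For example, $B_c$ may be the set of programs that output $c$ on their own index. Let program $e$ list all words of length $i$ with $\chi_i\ne c$ whenever $i$ is enumerated into $B_c$. Put
$$d^\dagger=d(e,0,0),\qquad x^\dagger=\xi(d^\dagger).$$
Since $B_0$ and $B_1$ are disjoint, $d^\dagger$ is the root of a $P_k$-tree. So $x^\dagger\in\operatorname{Dom}W^*$.

No tree with root $d^\dagger$ is computable. Indeed, every such tree has $\nu(\chi_i=1)=c$ for $i\in B_c$. Approximating these numbers to within $1/4$ would give a decidable separating set.

(i) Suppose that a computable incentive-feasible plan delivers $x^\dagger$. Each coordinate of each $x(s^t)$ is a series of nonnegative computable terms, so it can be effectively approximated from below.

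For fixed $t$, a known positive combination of all these finitely many coordinates equals $\sum_sx_s^\dagger$ minus the utility obtained in the first $t$ periods. This difference is computable. So each coordinate can also be effectively approximated from above. Proposition 1(b) then yields a computable tree with root $d^\dagger$, a contradiction.

(ii) Suppose that $W^*(x^\dagger)=\sup_lw_l$ for a computable sequence of rationals. We show that the optimal plan is computable, which contradicts (i).

Take $M=-w_1$ in Lemma 2. Write the incentive constraints and promise keeping as a countable list of inequalities $G\ge0$. Let $F_T$ and $G_T$ be obtained from $F$ and $G$ by dropping all terms after date $T$. By (12) and Assumption 2, one can compute rationals $\varepsilon_T(G)\to0$ with $|G-G_T|\le\varepsilon_T(G)$ on $\mathcal L$. Consider the conditions
$$F_T+\frac{\beta^TC_0}{1-\beta}\ge w_l,\qquad G_T+\varepsilon_T(G)\ge0\qquad\text{for all }T,\ l,\ G.\tag{13}$$

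The optimal plan satisfies (13). Conversely, the first family of conditions implies that $F\ge W^*(x^\dagger)$, and in particular that the plan is in $\mathcal L$. The second family then implies all the constraints. So the optimal plan is the only $Y$-valued solution of (13).

List the conditions (13) effectively. Each is closed and semialgebraic and involves finitely many coordinates. Each coordinate is confined to a compact subset of $Y$ by some condition of the first family. By a diagonal argument, the range of any given coordinate over the solutions of the first $j$ conditions shrinks to its optimal value as $j\to\infty$. These ranges can be computed by quantifier elimination (Tarski, 1951). So the optimal plan is computable.

(iii) We first show that $W_n(x^\dagger)$ is lower semicomputable, uniformly in $n$. Take a plan in $\Omega^n$ that delivers $x^\dagger$ and has finite $F$. Set it to zero after a date $T>n+1$, and raise each $y_{n+1}(s^{n+1})$ so as to restore $x(s^n)$. The increments vanish as $T\to\infty$. So, for large $T$, the new plan is $Y$-valued, lies in $\Omega^n$ and delivers $x^\dagger$. Its payoff converges to that of the original plan.

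Thus $W_n(x^\dagger)$ is the supremum, over $T$, of the values of finite semialgebraic programs, and each of these values is computable.

Suppose that $W_n(x^\dagger)-W^*(x^\dagger)\le\varepsilon_n$ for all $n\ge n'$. Then $W^*(x^\dagger)=\sup_{n\ge n'}\{W_n(x^\dagger)-\varepsilon_n\}$ is lower semicomputable, contrary to (ii). □

## Appendix D. Proofs from Sections 6 and 7

**Proof of Proposition 3.** Clearly $V_n\ge V^*$. For the upper bound we use the standard device of mixing with a strictly incentive-compatible plan. Let $\bar s$ be the common mean of the rows of $Q$, and put
$$\tilde y_t=\frac{\bar y}2+\gamma\Big(2s_t-\frac{s_{t-1}^2}{\delta\bar s}\Big).$$
Take a rational $\gamma>0$ so small that these values lie in $[\bar y/4,3\bar y/4]$. Under this plan, reporting $r$ in place of $s$ costs the agent $\gamma(s-r)^2\ge\gamma$.

Choose a rational $\kappa\in(\beta,1)$ so near 1 that
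$$S\bar y\sum_{j\ge1}\delta^j(\kappa^{-j}-1)\le\gamma/2.$$
Given $y^\infty\in\Omega^n$, define
$$\lambda_t=\min\{1,\kappa^{n+1-t}\},\qquad y'_t=(1-\lambda_t)y_t+\lambda_t\tilde y_t.$$

If the weight stayed at $\lambda_t$ from date $t$ on, each date $t$ constraint with $r\ne s$ would have slack at least $\lambda_t\gamma$. For $t\le n$ this holds because $y^\infty\in\Omega^n$, and for $t>n$ because $\lambda_t=1$. The actual weights satisfy
$$0\le\lambda_{t+j}-\lambda_t\le\lambda_t(\kappa^{-j}-1).$$
So they change each side of (1) by at most $\lambda_t\gamma/2$. Hence $y'$ is incentive-feasible.

The function $f$ is concave and bounded above, and $f(s_t,\tilde y_t)$ is bounded below. Therefore $f(s_t,y_t')\ge f(s_t,y_t)-C'\lambda_t$ for a constant $C'$. Also $|y_t'-y_t|\le\lambda_t\bar y$ and
$$\sum_t\delta^{t-1}\lambda_t\le\sum_t\beta^{t-1}\lambda_t\le\frac{\kappa^n}{1-\beta/\kappa}.$$
Thus passing from $y^\infty$ to $y'$ lowers $F+\mu\cdot U$ by at most $C(1+\|\mu\|)\kappa^n$.

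Finally, $y'$ agrees with $\tilde y$ after date $n$. So maximizing over incentive-feasible plans with this property approximates $V^*(\mu)$ to within the same bound. Under the additional hypotheses, this is a finite semialgebraic program, and $C$ and $\kappa$ can be computed. □

**Proof of Proposition 4.** Let $m$ and $b$ be the dimensions associated with $P_1$, and let $d^\dagger$ be as in the proof of Theorem 3. Take $S=\max\{m+2,b+1\}$ equally likely i.i.d. shocks, $\beta=\delta=1/2$ and actions $y\in[-S,S]$. Let the agent's current payoff be $y$, and let $f(s,y)=y\mathbf 1_{\{s=1\}}-y^2$.

Write $\mathbf y(s^t)=\{y_{t+1}(s^t,s)\}_{s\in\mathbb S}$. First require the coordinates of every $\mathbf y(s^t)$ to sum to zero. The agent's continuation promise after $s^t$ is then $\mathbf y(s^t)$ itself. So any homogeneous linear inequality in $\mathbf y(s^t),\mathbf y(s^t,1),\dots,\mathbf y(s^t,S)$ can be written in the form (2).

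Let $\lambda(s^t)$ be the first coordinate of $\mathbf y(s^t)$, and let $D(s^t)$ be the next $m$ coordinates. Impose
$$\lambda(s^t,s)=\lambda(s^t)\ge0\ \text{ for all }s,\qquad D(s^t,S)=\lambda(s^t)\,d^\dagger,$$
$$\big(D(s^t),D(s^t,1),\dots,D(s^t,b)\big)\in\lambda(s^t)P_1.$$
These amount to finitely many homogeneous rational linear constraints. Every feasible plan has a constant $\lambda$.

If $\lambda=0$, then $F\le0$. For small $\lambda>0$, let $D$ be $\lambda$ times a tree with root $d^\dagger$, restarted after each shock greater than $b$. Use coordinate $m+2$ to balance the sum, and set any further coordinates to zero. This plan is feasible and has $F=2\lambda/S-O(\lambda^2)>0$.

So the unique optimal plan has $\lambda>0$. After shock $S$, the labels $D/\lambda$ form a tree with root $d^\dagger$. Hence the optimal plan is not computable.

The argument for Theorem 3(ii) applies here, with the bound on actions replacing (12). It shows that a lower semicomputable optimal value would make the optimal plan computable. So the optimal value is uncomputable. □
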